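# ON THE LIPSCHITZ HYPOTHESIS IN NECESSARY OPTIMALITY CONDITIONS FOR DISCRETE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $C\subset X$ a closed convex set and $K\subset Y$ a closed convex cone. Given a map $F:X\to Y$ and functionals $f_1,\dots,f_N$ on $X$, consider the problem

$$(P)\quad\begin{cases}\text{minimize }\ \varphi(x)=\max\limits_{1\le i\le N}f_i(x),\\ \text{subject to } F(x)\in K,\ x\in C.\end{cases}$$

Luu [6] extended to (P) the multiplier rule of Zowe and Kurcyusz [9] for regular local solutions. His Corollary 2.2 and Theorems 3.1 and 4.1 are stated for Gâteaux differentiable data, but their proofs use two further hypotheses. Continuous differentiability of $F$ enters through [9], and Lipschitz continuity of the $f_i$ enters through his Theorem 2.1. We keep the first hypothesis and ask how far the second can be weakened.

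It can be dropped when $K$ has interior points (Luenberger [5, §9.4]). Gâteaux differentiable data are also treated by Blot [3] and Yilmaz [8] for finitely many inequalities, and by Bachir and Blot [1] for a class of sets that includes closed convex sets whose recession cone has interior points. With equality constraints, or with general calm constraints, the objective is assumed to be Hadamard differentiable in [8] and Lipschitz in [2] and [4]. The familiar example of a function that misbehaves only along a parabola shows that equalities need some such assumption.

We show that what matters is not whether $K$ has interior points, but whether it generates $Y$. Let $\bar x$ be a regular point with nonzero linearizing cone, and let $T$ be the tangent cone to $K$ at $F(\bar x)$. The table shows what must be required of Gâteaux differentiable $f_i$ for the conditions of [6] to hold for *all* maps $F$ of a given smoothness with the same value and derivative at $\bar x$.

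| The cone | $F$ of class $C^1$ | $F$ of class $C^2$ |
|---|---|---|
| $K-K=Y$ | nothing | nothing |
| $K-K\ne Y$, $T-K=Y$ | lower semicontinuity | lower semicontinuity |
| $T-K\neq Y$, $K-K$ dense | Lipschitz continuity | Hölder exponent $\ge 1/2$ |
| $K-K$ not dense | Lipschitz continuity | Hölder exponent $>1/2$ |

For every cone in the last three rows we construct counterexamples. They show that lower semicontinuity cannot be dropped, that Lipschitz continuity cannot be replaced by any weaker modulus of continuity, and that the ranges of exponents are exact. The first row includes pointwise inequalities in $L^p[0,1]$, $1\le p<\infty$, where $K$ has no interior. To our knowledge, the multiplier rule for merely Gâteaux differentiable objectives is new for such constraints even when $N=1$.

Section 2 contains the definitions and a lemma for solving countably many inclusions at once. Section 3 treats functionals without continuity, and also the case where $K-K$ has finite codimension. Section 4 treats lower semicontinuous functionals, and Section 5 treats constraints of class $C^2$.

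## 2. Regularity and the necessary conditions

After a translation we may take $\bar x=0\in C$. Fix $\bar y\in K$ and a bounded linear operator $A:X\to Y$, and put

$$C(0)=\bigcup_{\lambda\ge0}\lambda C,\qquad K(\bar y)=K-\mathbb R_+\bar y,\qquad T=\overline{K(\bar y)},$$

$$L=\{d\in C(0)\mid Ad\in K(\bar y)\}.$$

Throughout the paper we assume the regularity condition

$$A\,C(0)-K(\bar y)=Y. \tag{2.1}$$

Note that $K\subset T\subset\overline{K-K}$. Closed unit balls are denoted by $B_X$ and $B_Y$.

By the open mapping theorem of [9, Theorem 2.1], condition (2.1) gives a constant $\kappa>0$ such that for every $z\in Y$ there is $u\in X$ with

$$\|u\|\le\kappa\|z\|,\qquad u\in\kappa\|z\|\,C,\qquad Au-z\in\kappa\|z\|\,(K-\bar y). \tag{2.2}$$

It follows that

$$\overline L=\{d\in\overline{C(0)}\mid Ad\in T\}. \tag{2.3}$$

Indeed, for $d$ in the right-hand side take $d_n\in C(0)$ and $k_n\in K(\bar y)$ with $d_n\to d$ and $k_n\to Ad$. Then (2.2) with $z=k_n-Ad_n$ gives $u_n\to0$ such that $d_n+u_n\in L$.

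We call $d\in L$ *normalized* if $2d\in C$ and $2Ad\in K-\bar y$. All sufficiently small positive multiples of an element of $L$ are normalized.

A map $F$ is *admissible* if it is continuously Fréchet differentiable near $0$, with $F(0)=\bar y$ and $F'(0)=A$. Its feasible set is $M=C\cap F^{-1}(K)$. We write

$$F(tx)=\bar y+t\,(Ax+r_t(x)),\qquad t>0.$$

By the mean value inequality, on every ball both $\sup\|r_t\|$ and the Lipschitz constant $\operatorname{Lip}r_t$ tend to $0$ as $t\downarrow0$.

The $f_i$ are always assumed Gâteaux differentiable at $0$, with $f_i'(0)\in X^*$. Put

$$R=\{i\mid f_i(0)=\varphi(0)\},\qquad p(d)=\max_{i\in R}\langle f_i'(0),d\rangle .$$

Expanding each $f_i$ along a ray gives $\varphi(td)=\varphi(0)+tp(d)+o(t)$ as $t\downarrow0$.

The three necessary conditions of [6] appear in the next lemma. Their equivalence is essentially proved there, and we include a short argument for completeness.

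**LEMMA 2.1.** *The following conditions are equivalent:*

(a) *$p(d)\ge0$ for all $d\in L$;*

(b) *some convex combination of the $f_i'(0)$, $i\in R$, is nonnegative on $L$;*

(c) *there is $\Lambda\in Y^*$, nonnegative on $K$, with $\langle\Lambda,\bar y\rangle=0$ and $p(x)\ge\langle\Lambda,Ax\rangle$ for all $x\in C(0)$.*

PROOF: Each of (b) and (c) clearly implies (a). Assume (a). Separating the convex cone $\{(\langle f_i'(0),d\rangle)_{i\in R}\mid d\in L\}$ from the open negative orthant gives (b). To get (c), put

$$V(z)=\inf\{p(u)\mid u\in C(0),\ Au-z\in K(\bar y)\}.$$

By (2.2), $V(z)\le c\|z\|$ for some $c$. If $u$ and $u'$ are feasible for $z$ and $-z$ respectively, then $u+u'\in L$, so $p(u)\ge-p(u')$. Thus $V$ is finite, and it is sublinear. The Hahn–Banach theorem gives $\Lambda\in Y^*$ with $\Lambda\le V$. Now (c) follows from $V(-k)\le0$ for $k\in K(\bar y)$ and $V(Ax)\le p(x)$ for $x\in C(0)$. ∎

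We say that *the rule holds* for a class of admissible maps and a class of functionals if these conditions are satisfied whenever $F$ and $f_1,\dots,f_N$ belong to those classes and $0$ is a local solution of (P). Here $N$ is arbitrary.

The rule is trivial if $L=\{0\}$. When $L\ne\{0\}$ we fix $\xi\in X^*$ that takes a positive value somewhere on $L$. In each of our counterexamples $N=1$, the point $0$ is a global solution, and the objective has derivative $-\xi$, so that (a) fails.

The next lemma combines the Lyusternik–Graves iteration with the Krein–Šmulian bounded decomposition for generating cones.

**LEMMA 2.2.** *Let $P\subset Y$ be a closed convex cone such that $Y_0=K-P$ is a closed subspace, and let $0<\delta\le1/2$. There is $\varepsilon>0$ with the following property. If finitely or countably many maps $g_n:B_X\to Y_0$ satisfy*

$$\sum_n\big(\|g_n(0)\|+\operatorname{Lip}g_n\big)\le\varepsilon,$$

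*then there are $u\in\delta C\cap\delta B_X$ and $b_n\in P$ such that $\sum_n\|b_n\|<\infty$ and*

$$Au-\sum_nb_n\in\delta(K-\bar y),\qquad b_n+g_n(u)\in K\quad\text{for every }n. \tag{2.4}$$

PROOF: Apply the open mapping theorem to the identity of $Y_0$ and the cones $P$ and $K$, with base points $0$. It gives $\gamma>0$ such that every $e\in Y_0$ admits $b\in P$ with $b+e\in K$ and $\|b\|\le\gamma\|e\|$. Put $\varepsilon=\delta/(2\kappa\gamma)$.

Start with $u^0=0$ and $e_n^0=g_n(0)$. Suppose that $u^j$ and $e_n^j\in Y_0$ have been defined, with $\sum_n\|e_n^j\|\le2^{-j}\varepsilon$. Choose $b_n^j\in P$ with

$$b_n^j+e_n^j\in K,\qquad\|b_n^j\|\le\gamma\|e_n^j\|. \tag{2.5}$$

The sets $C$ and $K-\bar y$ are convex and contain $0$. Hence (2.2), applied to $z=\sum_nb_n^j$, gives $a^j$ with

$$a^j\in2^{-j-1}\delta\,(C\cap B_X),\qquad Aa^j-\sum_nb_n^j\in2^{-j-1}\delta\,(K-\bar y). \tag{2.6}$$

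Put $u^{j+1}=u^j+a^j\in\delta B_X$ and $e_n^{j+1}=g_n(u^{j+1})-g_n(u^j)$. Then

$$\sum_n\|e_n^{j+1}\|\le\varepsilon\|a^j\|\le2^{-j-1}\varepsilon,$$

so the construction continues.

Let $u=\sum_ja^j$ and $b_n=\sum_jb_n^j$. All these series converge absolutely, as does the double series of the $b_n^j$, and $\sum_je_n^j=g_n(u)$. We sum (2.5) and (2.6) over $j$ and use that the sets involved are closed and convex. This gives the assertion. ∎

## 3. Necessary conditions without continuity

For $m\ge1$, let $\mathcal G_m$ consist of the functionals that are Gâteaux differentiable at $0$ and whose restriction to every subspace of dimension at most $m$ is Fréchet differentiable at $0$. Thus $\mathcal G_1$ contains all functionals that are Gâteaux differentiable at $0$. Codimension is meant in the algebraic sense.

**THEOREM 3.1.** *Assume (2.1) and $L\ne\{0\}$. The rule holds for all admissible maps and all functionals in $\mathcal G_m$ if and only if*

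$$\operatorname{codim}(K-K)<m .$$

*Otherwise it fails for a polynomial map of degree $m+1$ and a single upper semicontinuous functional in $\mathcal G_m$.*

PROOF: *Sufficiency.* Let $Y_0=K-K$ have codimension $q<m$. Let $Z$ be a complement of $Y_0$, and $\pi:Y\to Z$ the projection along $Y_0$. Apply the open mapping theorem to the operator $(k,z)\mapsto k+z$ and the cones $K\times Z$ and $K$. Every $y$ can then be written as $k-k'+z$ with $k,k'\in K$, $z\in Z$ and $\|z\|\le c\|y\|$. So $\pi$ is continuous and $Y_0$ is closed.

Since $K(\bar y)\subset Y_0$, condition (2.1) gives $\pi A\,C(0)=Z$. Choose $w_1,\dots,w_q\in C(0)$ whose images under $\pi A$ form a basis of $Z$, and let $W$ be their span. By (2.1) there is $w_0\in C(0)$ with $w_0+w_1+\dots+w_q\in L$. If $q=0$ we take $W=\{0\}$ and $w_0=0$.

As $p$ is continuous, it suffices to prove $p(d_0)\ge0$ for

$$d_0=d_*+\lambda(w_0+\dots+w_q),\qquad d_*\in L,\ \lambda>0 .$$

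The finitely many vectors $d_0+\lambda(\pm w_1\pm\dots\pm w_q)$ lie in $C(0)$. After multiplying $d_0$ by a small positive number, we may therefore assume that $d_0$ is normalized and that $2(d_0+w)\in C$ for all small $w\in W$.

For small $t>0$ and every $u\in B_X$, the map

$$w\mapsto-(\pi A|_W)^{-1}\pi\, r_t(d_0+u+w)$$

is a contraction of the unit ball of $W$. Denote its fixed point by $w_t(u)$ and put

$$g_t(u)=Aw_t(u)+r_t\big(d_0+u+w_t(u)\big).$$

Then $\pi g_t(u)=0$, so $g_t$ maps $B_X$ into $Y_0$. By the properties of $r_t$, the suprema and the Lipschitz constants of $w_t$ and $g_t$ on $B_X$ tend to $0$ with $t$.

Given $\delta\in(0,1/2]$, choose $t_n\downarrow0$ in $(0,1]$ so fast that Lemma 2.2, with $P=K$, applies to the maps $g_{t_n}$. With the resulting $u$ and $b_n\in K$, put

$$d=d_0+u,\qquad x_n=t_n\big(d+w_{t_n}(u)\big).$$

For large $n$ we have $d+w_{t_n}(u)\in\frac12C+\delta C\subset C$, and hence $x_n\in C$. Moreover,

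$$F(x_n)=\Big[\bar y+t_n\Big(Ad-\sum_jb_j\Big)\Big]+t_n\sum_{j\ne n}b_j+t_n\big(b_n+g_{t_n}(u)\big).$$

By (2.4) and the normalization of $d_0$ we have $Ad-\sum_jb_j\in K-\bar y$, and all three terms lie in $K$. Thus $x_n\in M$ for large $n$.

The points $x_n$ lie in $\mathbb Rd+W$, which has dimension at most $m$, and $x_n/t_n\to d$. Consequently

$$0\le\varphi(x_n)-\varphi(0)=t_np(d)+o(t_n).$$

Hence $p(d)\ge0$. Letting $\delta\to0$ gives $p(d_0)\ge0$.

*Necessity.* Let $v_1,\dots,v_m$ be linearly independent modulo $K-K$, and let $[y]$ denote the class of $y$ in $Y/(K-K)$. The map

$$F(x)=\bar y+Ax-\sum_{j=1}^m\xi(x)^{j+1}v_j$$

is admissible. The linear map $x\mapsto(\xi(x),[Ax])$ sends a point $x\in M$ with $\xi(x)=s$ to

$$\big(s,\ s^2[v_1]+\dots+s^{m+1}[v_m]\big).$$

By Vandermonde's determinant, $m+1$ such vectors with distinct nonzero values of $s$ are linearly independent. So if $E$ is a subspace with $\dim E\le m$, then $\xi$ takes at most $m$ nonzero values on $M\cap E$. In particular $\xi$ vanishes on $M\cap E$ near $0$.

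Put $f=\max\{-\xi,0\}$ on $M$ and $f=-\xi$ elsewhere. This functional is upper semicontinuous because $M$ is closed, and $0$ minimizes it on $M$. On each such $E$ it equals $-\xi$ near $0$. Hence $f\in\mathcal G_m$ and $f'(0)=-\xi$. ∎

The case $m=1$ of the theorem, together with the case $q=0$ of its proof, gives the following.

**COROLLARY 3.2.** *Assume (2.1), let $F$ be admissible, and suppose that $K-K=Y$. For a dense set of $d\in L$ there are $t_n\downarrow0$ with $t_nd\in M$. The conditions of Lemma 2.1 hold whenever $0$ is a local solution and the $f_i$ are Gâteaux differentiable at $0$.*

This applies to the positive cone of every Banach lattice. If $q$ scalar equalities are added to such a constraint, Theorem 3.1 shows that differentiability on subspaces of dimension $q+1$ suffices, and that dimension $q$ does not.

REMARK: Corollary 3.2 cannot be obtained by the classical method of feasible directions, because $M$ may contain no segment issuing from $0$. Take $X=Y=C=\ell_2$ with unit vectors $e_n$, and let $K=\ell_2^+$, $\bar y=0$, $A=I$ and $\xi(x)=\sum_n2^{-n}x_n$. Let $\chi$ be a smooth function supported in $(1/2,2)$ with $\chi(1)=1$, and put

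$$F(x)=x-\sum_{n\ge1}4^{-n}n^{-1/2}\chi\big(4^n\xi(x)\big)e_n .$$

The summands have disjoint supports and derivatives of order $n^{-1/2}$, so $F$ is admissible. Suppose that $d\neq0$ and $td\in M$ for all small $t>0$. Then $d\in K$, and we may assume $\xi(d)=1$. Taking $t=4^{-n}$ gives $d_n\ge n^{-1/2}$ for all large $n$, which is impossible in $\ell_2$.

## 4. Necessary conditions for lower semicontinuous functionals

By a *modulus* we mean a concave homeomorphism $\omega$ of $[0,\infty)$ onto itself. Let $\mathcal H_\omega$ consist of those $f\in\mathcal G_1$ that satisfy

$$|f(x)-f(x')|\le c\,\omega(\|x-x'\|)$$

near $0$ for some $c$. If $\omega(s)/s$ is bounded, these are the Lipschitz functionals, for which the rule holds by [6]. Otherwise $\omega(s)/s\to\infty$ as $s\downarrow0$.

**THEOREM 4.1.** *Assume (2.1) and $L\ne\{0\}$. The following statements are equivalent:*

(i) *$T-K=Y$;*

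(ii) *the rule holds for all admissible maps and all functionals in $\mathcal G_1$ that are lower semicontinuous near $0$;*

(iii) *for some modulus $\omega$ with $\omega(s)/s\to\infty$ as $s\downarrow0$, the rule holds for all admissible maps and all functionals in $\mathcal H_\omega$.*

So if the Lipschitz modulus can be weakened at all, lower semicontinuity is already enough. We need two lemmas for the proof.

**LEMMA 4.2.** *Let $L\ne\{0\}$, let $\omega$ be a modulus with inverse $\sigma$, and let $h\in C^1(\mathbb R)$ satisfy $h(0)=h'(0)=0$. Suppose that $v\in Y$ is such that, for every $y\in Y$,*

$$\operatorname{dist}\big(\bar y+ty-h(t)v,\,K\big)\ge\sigma(t)\quad\text{for all sufficiently small }t>0. \tag{4.1}$$

*Then the rule fails for the admissible map $F(x)=\bar y+Ax-h(\xi(x))v$ and a single functional in $\mathcal H_\omega$.*

PROOF: Put

$$f(x)=\max\big\{-\xi(x),\ -\omega\big(\operatorname{dist}(F(x),K)\big)\big\}.$$

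On $M$ we have $f\ge0=f(0)$. The map $F$ is Lipschitz near $0$, the function $\omega$ is increasing and subadditive, and $s\le\omega(s)/\omega(1)$ for $s\le1$. Hence $f$ has modulus of continuity $c\,\omega$ near $0$ for some $c$.

If $\xi(d)\le0$, then $f(td)=-t\xi(d)$ for all $t>0$. If $\xi(d)=1$, then (4.1) with $y=Ad$ gives $\omega(\operatorname{dist}(F(td),K))\ge t$ for small $t>0$, so again $f(td)=-t\xi(d)$. The remaining directions follow by scaling. Thus $f\in\mathcal H_\omega$ and $f'(0)=-\xi$. ∎

When $K-K$ is dense, no nonzero continuous linear functional vanishes on $K$, so (4.1) cannot come from an equality implied by the constraint. We obtain $v$ instead by a construction modelled on Bernstein's lethargy theorem.

**LEMMA 4.3.** *Suppose that $T-K\ne Y$. Let $h$ and $\sigma$ be positive functions of $t>0$ with $h(t)\ge t^2$, $h(t)=o(t)$ and $\sigma(t)=o(h(t))$ as $t\downarrow0$. Then some $v\in Y$ satisfies (4.1) for every $y\in Y$.*

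PROOF: Let $D$ be the closure of $(T\cap B_Y)-(K\cap B_Y)$. It is convex and contains $0$. We first show that it has empty interior.

Suppose that $D$ contains a ball with centre $z$ and radius $\rho>0$. The closed subspace $\overline{K-K}$ contains $D$, so it equals $Y$. Choose $z'\in K-K$ with $\|z+z'\|<\rho/2$. Then $z'\in\lambda D$ for some $\lambda>0$, and $(1+\lambda)D$ is a neighbourhood of $0$. Hence there is $c$ such that every $y$ lies within $\|y\|/2$ of some $a-k$, where $a\in T$, $k\in K$ and $\|a\|,\|k\|\le c\|y\|$. Applying this to the successive errors and summing gives $y\in T-K$. This contradicts $T-K\neq Y$.

Choose a strictly decreasing sequence $t_n\to0$ such that $\sigma(t)/h(t)\le4^{-n}/6$ for $0<t\le t_n$, and put $D_n=t_{n+1}^{-3}D$. Starting from $v_0=0$, we construct $v_n$ with

$$\|v_n-v_{n-1}\|\le4^{-n},\qquad\operatorname{dist}(v_n,D_n)\ge4^{-n}/2 .$$

To do so, take $z\notin D_n$ within $4^{-n}/4$ of $v_{n-1}$. Take a functional $\psi$ of norm one with $\psi(z)\ge\sup\psi(D_n)$, and $e\in B_Y$ with $\psi(e)\ge2/3$. Then $v_n=z+\frac34\,4^{-n}e$ has both properties.

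The limit $v$ of the $v_n$ satisfies $\|v\|\le1$ and $\|v-v_n\|\le4^{-n}/3$, so $\operatorname{dist}(v,D_n)\ge4^{-n}/6$. For $t_{n+1}<t\le t_n$ we have $t^{-3}D\subset D_n$. Therefore

$$\operatorname{dist}(v,t^{-3}D)\ge\sigma(t)/h(t)\qquad(0<t\le t_1). \tag{4.2}$$

Now fix $y\in Y$. If $y\notin T$, then, since $K-\bar y\subset T$, the distance in (4.1) is at least $t\operatorname{dist}(y,T)-h(t)$. This exceeds $\sigma(t)$ for small $t$.

If $y\in T$, let $t\le t_1$ be so small that $t\|y\|$, $h(t)$ and $\sigma(t)$ are at most $1$, and $\|\bar y\|+3\le1/t$. Suppose that

$$\|\bar y+ty-h(t)v-k\|<\sigma(t)\quad\text{for some }k\in K.$$

Then $\bar y+ty\in T$ and $k$ both have norm at most $1/t$. As $h(t)\ge t^2$, the vector $(\bar y+ty-k)/h(t)$ belongs to $t^{-3}D$. Its distance from $v$ is less than $\sigma(t)/h(t)$, contrary to (4.2). ∎

PROOF OF THEOREM 4.1: (i) ⇒ (ii). We claim that, given $d_0\in L$ and $\delta>0$, for every small $t>0$ there is $d\in\overline L$ with

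$$\|d-d_0\|\le\delta,\qquad td\in M. \tag{4.3}$$

By scaling we may assume that $d_0$ is normalized, and we may take $\delta\le1/2$. Since $K-T=Y$, for small $t\le 1$ Lemma 2.2 applies with $P=T$ to the single map $u\mapsto r_t(d_0+u)$. We obtain $d=d_0+u\in C$ and $b\in T$ with

$$\|u\|\le\delta,\qquad Ad-b\in K-\bar y,\qquad b+r_t(d)\in K.$$

Then $Ad\in T$, so $d\in\overline L$ by (2.3). Also $td\in C$ and

$$F(td)=[\bar y+t(Ad-b)]+t\,(b+r_t(d))\in K .$$

This proves the claim.

We finish with a category argument of Osgood's type. Let $U$ be an open neighbourhood of $0$ such that $\varphi$ is lower semicontinuous on $U$ and $\varphi\ge\varphi(0)$ on $M\cap U$. The sets

$$U_n=\{d\in\overline L\mid td\in U\text{ and }\varphi(td)>\varphi(0)-t/n\text{ for some }t\in(0,1/n)\}$$

are relatively open in $\overline L$, and they are dense in it by (4.3). By Baire's theorem their intersection is dense in $\overline L$. On this intersection $p\ge0$. Hence $p\ge0$ on $\overline L$.

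(ii) ⇒ (iii) is clear.

(iii) ⇒ (i). Suppose that $T-K\ne Y$, and let $\sigma=\omega^{-1}$. The function $\rho(t)=\sigma(t)/t$ is continuous and nondecreasing, and it tends to $0$ as $t\downarrow0$. Put

$$h(t)=t^2+\int_0^{|t|}\sqrt{\rho(2s)}\,ds .$$

Then $h\in C^1(\mathbb R)$ and $h(0)=h'(0)=0$. For $t>0$ we have $h(t)\ge\frac t2\sqrt{\rho(t)}$, so $\sigma(t)/h(t)\le2\sqrt{\rho(t)}\to0$. Lemmas 4.3 and 4.2 now contradict (iii). ∎

REMARK: Theorem 3.1 of [6] assumes that $K(\bar y)$ is closed. In that case $T-K=K-K$. So for $C^1$ constraints either no continuity of the $f_i$ is needed, or no modulus weaker than the Lipschitz one is enough.

## 5. Necessary conditions for twice differentiable constraints

When $T-K\ne Y$, a weaker modulus can be allowed only for smoother constraints. For a modulus $\omega$ put

$$\mu=\liminf_{s\downarrow0}\frac{\omega(s)}{\sqrt s}\in[0,\infty].$$

**THEOREM 5.1.** *Assume (2.1), $L\ne\{0\}$ and $T-K\ne Y$. Consider the rule for all admissible maps of class $C^2$ and all functionals in $\mathcal H_\omega$.*

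(i) *If $K-K$ is dense in $Y$, it holds if and only if $\mu<\infty$.*

(ii) *If $K-K$ is not dense in $Y$, it holds if and only if $\mu=0$.*

*Whenever it fails, it fails for a polynomial map of degree two and a single functional.*

PROOF: *Sufficiency.* Let $\mu<\infty$. By Robinson's stability theorem [7, Theorem 1], condition (2.1) gives $c>0$ such that

$$\operatorname{dist}(x,M)\le c\operatorname{dist}(F(x),K)\quad\text{for all }x\in C\text{ near }0.$$

Let $\varphi$ have modulus of continuity $c_0\omega$ near $0$. Suppose that $d\in C(0)$ and $a>0$ satisfy

$$\operatorname{dist}(F(td),K)<at^2\quad\text{for all small }t>0. \tag{5.1}$$

Then for small $t$ there is a feasible point within $cat^2$ of $td$, so $\varphi(td)-\varphi(0)\ge-c_0\,\omega(cat^2)$. Dividing by $t$ and taking the upper limit gives

$$p(d)\ge-c_0\sqrt{ca}\,\mu . \tag{5.2}$$

By Taylor's formula every $d\in L$ satisfies (5.1) with some $a$. This settles the case $\mu=0$.

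Now let $K-K$ be dense, and fix $d_0\in L$ and $a>0$. Write $Q(d)=\frac12F''(0)(d,d)$, and choose $k,b\in K$ with $\|Q(d_0)-k+b\|<a/2$. By (2.1) there is $u\in C(0)$ with $Au-b\in K(\bar y)$. For all small $\lambda>0$, the vector $d=d_0+\lambda u\in C(0)$ satisfies

$$\|Q(d)-k+b\|<a/2,\qquad Ad-\lambda b\in K(\bar y).$$

For such $d$ we have

$$F(td)=[\bar y+t(Ad-\lambda b)]+(\lambda t-t^2)b+t^2k+t^2\big(Q(d)-k+b\big)+o(t^2).$$

The first three terms lie in $K$ for small $t$. Thus (5.1) holds, and so does (5.2). Letting first $\lambda\to0$ and then $a\to0$ gives $p(d_0)\ge0$.

*Necessity.* Let $\sigma=\omega^{-1}$ and $h(t)=t^2$. If $\mu=\infty$, then $\sigma(t)=o(t^2)$, and Lemmas 4.3 and 4.2 give a counterexample.

If $K-K$ is not dense and $\mu>0$, there is $a>0$ with $\sigma(t)\le at^2$ for small $t$. Choose $\psi\in Y^*$ of norm one that vanishes on $K$, and $v$ with $\psi(v)=a$. For every $y\in Y$ and all small $t>0$,

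$$\operatorname{dist}(\bar y+ty-t^2v,K)\ge|t\psi(y)-at^2|\ge at^2\ge\sigma(t).$$

So Lemma 4.2 applies again. ∎

**COROLLARY 5.2.** *Under the assumptions of Theorem 5.1, let $0<\alpha\le1$. The rule holds for all admissible maps of class $C^2$ and all functionals in $\mathcal G_1$ that are $\alpha$-Hölder near $0$ if and only if either $\alpha>1/2$, or $\alpha=1/2$ and $K-K$ is dense. The same is true with $C^\infty$ or polynomial maps in place of $C^2$ maps.*

REMARK: All four rows of the table in Section 1 occur. For any $K$ and $\bar y$, the data $X=C=\mathbb R\times Y$ and $A(s,y)=y$ satisfy (2.1) and $L\ne\{0\}$. Positive cones of Banach lattices give the first row, and equality constraints give the last.

The other two rows arise from two-sided bounds. Let $1\le r<\infty$ and

$$K=\{(y,s)\in L^r[0,1]\times\mathbb R\mid |y|\le s\text{ a.e.}\},\qquad\bar y=(z,1)\in K.$$

Then $K-K=L^\infty\times\mathbb R$ is a proper dense subspace.

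- If $|z|<1$ a.e., then $K(\bar y)$ contains $\pm\bar y$ and every $(y,0)$ with $y$ bounded and supported in some set $\{|z|\le1-\varepsilon\}$, $\varepsilon>0$. Hence $T=Y$, which is the second row.
- If $|z|=1$ on a set of positive measure, then $zy$ is essentially bounded above on that set for every $(y,s)\in T-K$. Hence $T-K\ne Y$, which is the third row.

## References

1. M. Bachir and J. Blot, *Lagrange multipliers in locally convex spaces*, arXiv:2305.06736.
2. M. Bachir and R. Lyu, *Multiplier rules for Dini-derivatives in a topological vector space*, arXiv:2305.06765.
3. J. Blot, *On the multiplier rules*, Optimization **65** (2016), 947–955.
4. A. Jourani and F.J. Silva, *Metric regularity under Gâteaux differentiability with applications to optimization and stochastic optimal control problems*, arXiv:1810.11617.
5. D.G. Luenberger, *Optimization by vector space methods*, Wiley, New York 1969.
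6. D.V. Luu, *On necessary optimality conditions for discrete minimax problems*, Acta Math. Vietnamica **16**, No. 2 (1991).
7. S.M. Robinson, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal. **13** (1976), 497–513.
8. H. Yilmaz, *A generalization of multiplier rules for infinite-dimensional optimization problems*, arXiv:2001.07480.
9. J. Zowe and S. Kurcyusz, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim. **5** (1979), 49–62.
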